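\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{CRT* by Coupling: A Short Proof of Local Power\\ with External and Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CRT* of Zhang, Chen and Leng tests conditional independence by resampling from a smooth residual bootstrap and fusing the statistics of two cohorts. Its local power theorem shows that external data strictly improve the test. The original analysis relies on total variation convergence of the bootstrap and on rules for conditional weak convergence. We give a short proof that needs neither. A quantile coupling replaces each bootstrap error by a true error independent of the data. The observed statistic and two resampled statistics then reduce to sums of i.i.d.\ vectors, and the ordinary central limit theorem and Chebyshev's inequality give the power. The proof requires no smoothing, no density, and no noise moments beyond the second. It also covers the estimated optimal weight and any diverging number of resamples. For completeness, we include brief proofs of the accompanying type-I error bounds.
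\end{abstract}

\section{Introduction}

Many questions in variable selection and graphical modeling ask whether a predictor $X$ carries information about a response $Y$ once covariates $Z\in\mathbb{R}^p$ are accounted for. The null hypothesis is
\[
H_0:\ X\perp\!\!\!\perp Y\mid Z .
\]
The conditional randomization test (CRT) of \citet{candes} compares a statistic with its values on fresh draws of $X$ given $Z$. \citet{zcl}, henceforth ZCL, introduced CRT*, which learns the sampler from unlabeled data and borrows strength from an external cohort. Our subject is their main result, the formula for the local power of CRT* (their Theorem~2), together with the optimal weighting that it yields (their Theorem~3).

\subsection{Power with an Ideal Sampler}

Suppose that the regression functions and the noise law are known. Write $\epsilon_i$ for the noise in $X_i$ and $\eta_i$ for the noise in $Y_i$. The observed statistic is then essentially $\sum_i\eta_i\epsilon_i$ plus a drift. A resampled statistic is essentially $\sum_i\eta_i\epsilon_i'$, where the $\epsilon_i'$ are fresh copies of the noise. These sums are uncorrelated, so they are asymptotically independent normal variables, and the CRT behaves like a $z$-test.

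\subsection{Power with an Estimated Sampler}

In CRT* the fresh errors come from a random law, built from fitted residuals, and the two cohorts may share the data behind their samplers. As ZCL describe it, their analysis has three parts. They establish convergence of the sampler in total variation (TV), in their Theorem~S.2. Under the conditions of that theorem, they show that the estimated and true samplers give the same power. They combine the cohorts through an additivity property of conditional weak convergence, their Lemma~S.4.

\subsection{A Coupling Proof}

We show that the argument for the ideal sampler already suffices. The statistic is linear in the resampled errors, and these are centered. Replacing each one by a true error therefore changes the normalized statistic by a term whose variance is of the order of the mean squared error of a \emph{single} replacement. This has three consequences.
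\begin{itemize}
\item \emph{No TV estimate.} We never compare product laws. Consistency of the residuals in mean square is all that the coupling needs.
\item \emph{No conditional limit theory.} The coupled errors are independent of all the data. The i.i.d.\ central limit theorem applies, and the cohorts combine by ordinary independence.
\item \emph{Weaker hypotheses.} Smoothing, regularity of the density, and the fourth-moment and nondegeneracy conditions all drop out. It is enough for the unlabeled sample size to grow linearly, instead of quadratically, in the hold-out size.
\end{itemize}

\subsection{Related Work}

\citet{wang} and \citet{katsevich} computed the local power of the CRT when the law of $X$ given $Z$, or its first two moments, is known. Apart from ZCL, the closest work is \citet{niu}, who treat the distilled CRT of \citet{liu} with a fitted sampler in one cohort. They develop conditional versions of the Lyapunov central limit theorem, the law of large numbers and Slutsky's theorem, and they require control of $2+\delta$ moments of the fitted law. None of these is needed here. \citet{ai} approximate fitted scores by oracle scores for a different scheme, marginal permutation.

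Our tools are classical, and the contribution is to show that they suffice for this theorem. The coupling is the Mallows-metric argument of \citet{bickel} and \citet{freedman}. Identifying a resampling law from two replicates is due to \citet{hoeffding}; see \citet{bucher} for the bootstrap, and \citet{chung} for its use with a coupling in permutation tests. The expansion of a product of residuals follows \citet{shah}. We prove each of these steps in the form needed.

Section~\ref{sec:main} describes the test and states the results, numbering the theorems as ZCL do. Section~\ref{sec:concl} concludes. All proofs are in the Supplementary Materials below, and the whole proof of the power theorem is Section~\ref{sec:proof}.

\section{CRT*: Validity and Power}\label{sec:main}

We observe $n$ internal and $n_{\ex}$ external i.i.d.\ triples $(X,Y,Z)$, and a fixed number of unlabeled i.i.d.\ samples of pairs $(X,Z)$. All samples are independent, and $p$ may grow with $n$. We give definitions for the internal cohort and mark their external counterparts by $\ex$. For a vector $u$ of any length, $\|u\|$ is the root mean square of its entries and $|u|_2$ is its Euclidean norm.

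\subsection{CRT* with a Residual-Bootstrap Sampler}

The internal data satisfy $X=Z^\top\beta+\epsilon$ with $\epsilon$ independent of $Z$. Every other sample follows such a model with its own coefficient vector. The errors share a fixed law $F$ with mean zero and variance $\widetilde\sigma^2\in(0,\infty)$.

Hold out $m$ internal observations, indexed by $i=1,\dots,m$, and $m_{\ex}$ external ones, where $m/n\to w_1\in(0,1)$ and $m_{\ex}/n_{\ex}\to w_2\in(0,1)$. Everything else is \emph{training data}. The internal \emph{pool} consists of the remaining internal observations and the unlabeled samples designated as informative for this cohort. Its size $N\ge n-m$ tends to infinity, and it may overlap the external pool. Regression on the pool produces an estimate $\widehat\beta$ and residuals $\widehat e=(\widehat e_1,\dots,\widehat e_N)$, which estimate the true errors $e=(e_1,\dots,e_N)$. ZCL use the oracle Trans-Lasso of \citet{li} for this step.

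The $j$th pseudo-sample is $\widetilde X_i^{(j)}=Z_i^\top\widehat\beta+\widetilde\epsilon_i^{(j)}$, $i\le m$. Each $\widetilde\epsilon_i^{(j)}$ is a fresh draw of
\begin{equation}\label{eq:draw}
\widetilde\epsilon=\widehat e_J-\frac1N\sum_{l=1}^N\widehat e_l+aU,
\end{equation}
where $J$ is uniform on $\{1,\dots,N\}$, $U$ is an independent standard normal variable, and $a=a_n\ge0$. Given a statistic $T$, let $T^{(0)}$ be its value on the two hold-out samples, and $T^{(j)}$ its value when the predictors of both cohorts are replaced by their $j$th pseudo-samples. The $p$-value is
\[
\widehat p=\frac{1+\sum_{j=1}^M\ind\{T^{(j)}\ge T^{(0)}\}}{M+1}.
\]

In ZCL's setting, Theorem~1 of \citet{li}, quoted in Section~\ref{sec:cond}, gives
\begin{equation}\label{eq:rate}
|\widehat\beta-\beta|_2^2+\|\widehat e-e\|^2=\Op(r_n),\qquad
r_n=\frac{\widetilde s\log p}{N}+\min\Big\{\frac{\widetilde s\log p}{\widetilde n},\,h\sqrt{\frac{\log p}{\widetilde n}},\,h^2\Big\}.
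\end{equation}
Here $\widetilde s\ge1$ bounds the sparsities of the coefficient vectors in the pool, $h$ bounds their $\ell_1$ distances from $\beta$, and $\widetilde n$ is the smallest sample size in the pool.

\subsection{CRT* Is Approximately Valid for Any Statistic}

This subsection is not used in the power analysis. Let $\rho$ be the law of the hold-out predictors given their covariates, and $\widehat\rho$ the law of a pseudo-sample given the data. Let $\rho_Y^{\ex}$ be the law of the external hold-out predictors given their covariates and responses. Write $\mathcal G$ for all the data except the hold-out predictors of the two cohorts.

\begin{theorem}[ZCL]\label{thm:level}
Under $H_0$, for every statistic and every $\alpha\in[0,1]$,
\begin{align*}
\Prob(\widehat p\le\alpha\mid\mathcal G)&\le\alpha+\tv(\rho\otimes\rho_Y^{\ex},\widehat\rho\otimes\widehat\rho^{\ex}),\\
\Prob(\widehat p\le\alpha)&\le\alpha+\sqrt{\tfrac12m_{\ex}\,I(X^{\ex};Y^{\ex}\mid Z^{\ex})}+\E\,\tv(\rho,\widehat\rho)+\E\,\tv(\rho^{\ex},\widehat\rho^{\ex}),
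\end{align*}
where $I$ denotes conditional mutual information.
\end{theorem}

The next result recovers ZCL's rate for the TV terms under an explicit condition on the density.

\begin{proposition}\label{prop:tv}
Suppose that \eqref{eq:rate} holds, that $\E ZZ^\top$ has bounded eigenvalues, that $F$ has a density with finite Fisher information for location, and that $0<a\to0$. Then
\begin{equation}\label{eq:tv}
\E\{\tv(\rho,\widehat\rho)\mid\text{pool}\}=\Op\big(\sqrt m\,(a+\sqrt{r_n}/a)\big).
\end{equation}
\end{proposition}

\subsection{CRT* Has the Power of a $z$-Test}

The local alternatives are
\begin{equation}\label{eq:model}
Y=cX+\bar g(Z)+\eta,\qquad Y^{\ex}=c^{\ex}X^{\ex}+\bar g_{\ex}(Z^{\ex})+\eta^{\ex},
\end{equation}
with $c=t/\sqrt n$, $c^{\ex}=t/\sqrt{f_n}$, $t\ge0$, $f_n/n\to\zeta\in(0,\infty)$ and $n_{\ex}/n\to\tau\in(0,\infty)$. The errors $\eta$ and $\eta^{\ex}$ are independent of the predictors and covariates. They have fixed laws with mean zero and variances $\sigma^2,\sigma_{\ex}^2\in(0,\infty)$. Put $\kappa=\lim m/m_{\ex}=w_1/(w_2\tau)$.

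Let $\widehat g$ estimate $\E(Y\mid Z)$ from the hold-out pairs $(Y_i,Z_i)$, and let $\widehat\mu$ estimate $\E(X\mid Z)$ from the hold-out pairs $(X_i,Z_i)$. Either may use the training data in addition or instead. Define
\[
T_{\rm int}=\frac1m\sum_{i=1}^m\{Y_i-\widehat g(Z_i)\}\{X_i-\widehat\mu(Z_i)\},\qquad
T_{\rm comb}=(1-w)T_{\rm int}+wT_{\rm ext},
\]
where $T_{\rm ext}$ is the external counterpart of $T_{\rm int}$. The weight $w\in[0,1]$ may depend on the data. The fits and the weight stay fixed during resampling; Section~\ref{sec:cond} covers refitting. The estimation errors at the hold-out points are
\[
\Delta_i=\widehat g(Z_i)-\E(Y_i\mid Z_i),\qquad D_i=\widehat\mu(Z_i)-Z_i^\top\beta,\qquad B_i=Z_i^\top(\widehat\beta-\beta).
\]
We use three conditions.
\begin{itemize}
\item[(C1)] $\|\Delta\|$, $\|D\|$ and $\sqrt m\,\|\Delta\|\|D\|$ are $\op(1)$.
\item[(C2)] $m^{-1}\sum_i\Delta_i^2\Var(\epsilon_i\mid Y_i,Z_i)$ and $m^{-1/2}\sum_i\Delta_i\E(\epsilon_i\mid Y_i,Z_i)$ are $\op(1)$.
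\item[(C3)] $a\to0$, and $\|\widehat e-e\|$, $\|B\|$ and $\sqrt m\,\|\Delta\|\|B\|$ are $\op(1)$.
\end{itemize}

\begin{theorem}\label{thm:power}
Assume \eqref{eq:model} and {\rm(C1)--(C3)} for both cohorts. Let $w\to w^*$ in probability, and let $M\to\infty$ at any rate. For $\alpha\in(0,1)$, CRT* with the statistic $|T_{\rm comb}|$ satisfies
\[
\Prob(\widehat p\le\alpha)\to\Phi(\xi-z_{1-\alpha/2})+\Phi(-\xi-z_{1-\alpha/2}),\qquad
\xi=\frac{\sqrt{w_1}\,t\,\widetilde\sigma\,(1-w^*+w^*/\sqrt\zeta)}{\sqrt{(1-w^*)^2\sigma^2+(w^*)^2\kappa\sigma_{\ex}^2}}.
\]
The same limit holds for $M=\infty$, that is, for the test based on the exact resampling tail probability or quantile.
\end{theorem}

This contains ZCL's Theorem~2. Conditions (C1) and (C2) are their (18)--(21), and their moment and nondegeneracy condition (17) is dropped. Condition (C3) replaces the hypotheses that they import from their Theorem~S.2. Their supplement was not available to us, so we take those hypotheses as their Section~2.2 reports them: the Trans-Lasso setting that yields \eqref{eq:rate}, regularity of the noise density, and a vanishing rate in \eqref{eq:tv}.

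Section~\ref{sec:cond} checks that these hypotheses imply (C3), without using the density condition. In fact, $a\to0$ and $r_n=O(1/m)$ suffice. Thus ZCL's requirements $N\gg m^2\widetilde s\log p$ and $h\ll1/m$ relax to $N\gtrsim m\widetilde s\log p$ and $h\lesssim m^{-1/2}$. Taking $t=0$ shows that the test has asymptotic size $\alpha$ in model \eqref{eq:model} under the same conditions, even when $a=0$.

\medskip\noindent\textbf{The optimal weight.} Let $S_{\rm int}=m^{-1}\sum_i\{Y_i-\widehat g(Z_i)\}^2$, and define $S_{\rm ext}$ likewise.

\begin{theorem}\label{thm:weight}
Assume \eqref{eq:model} and $\|\Delta\|+\|\Delta^{\ex}\|=\op(1)$. Then, in probability,
\[
\widehat w=\frac{S_{\rm int}}{S_{\rm int}+\sqrt\zeta\,(m/m_{\ex})S_{\rm ext}}\ \to\ w^{\rm opt}=\frac{\sigma^2}{\sigma^2+\sqrt\zeta\,\kappa\sigma_{\ex}^2}.
\]
Under {\rm(C1)--(C3)} for both cohorts, the choice $w=\widehat w$ attains the largest power in Theorem~\ref{thm:power}, namely that with
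$\xi=\sqrt{w_1}\,t\,\widetilde\sigma\,\{\sigma^{-2}+(\zeta\kappa\sigma_{\ex}^2)^{-1}\}^{1/2}$.
For $t>0$, this strictly exceeds the power at $w=0$.
\end{theorem}

\section{Conclusion}\label{sec:concl}

TV convergence protects CRT* against every choice of statistic, which is why it calls for smoothing and a very large pool. The power theorem concerns one linear statistic, and for that statistic a mean-square coupling of a single bootstrap draw is enough. After the coupling, the theorem is a consequence of the central limit theorem in three dimensions.

\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\section*{Supplementary Materials}

\section{Proof of Theorem~\ref{thm:power}}\label{sec:proof}

For $u,v\in\mathbb R^m$, put $\ip uv=m^{-1/2}\sum_iu_iv_i$, so that $|\ip uv|\le\sqrt m\,\|u\|\|v\|$. We use Chebyshev's inequality in the following form. If, given a $\sigma$-field $\mathcal F$, the vector $u$ is fixed and the $v_i$ are independent and centered, then
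\begin{equation}\label{eq:cheb}
W:=\frac1m\sum_iu_i^2\Var(v_i\mid\mathcal F)=\op(1)\quad\Longrightarrow\quad\ip uv=\op(1).
\end{equation}
Indeed, $\Prob(|\ip uv|>\delta)\le\E\min(1,W/\delta^2)\to0$ for every $\delta>0$.

\begin{lemma}[Coupling]\label{lem:couple}
The bootstrap errors can be generated together with variables $\epsilon_i^{(j)}$, $j\ge1$, that are i.i.d.\ from $F$ and independent of the data. Given the data, the differences $\widetilde\epsilon_i^{(j)}-\epsilon_i^{(j)}$ are i.i.d.\ with mean zero and variance $\op(1)$.
\end{lemma}

\begin{proof}
Let $Q$ be the quantile function of $F$, and $Q_N$ the empirical quantile function of $e_1,\dots,e_N$. Along an infinite i.i.d.\ sequence from $F$, the strong law gives, almost surely, $Q_N\to Q$ almost everywhere on $(0,1)$ and $\int Q_N^2\to\int Q^2$. Fatou's lemma applied to $2Q_N^2+2Q^2-(Q_N-Q)^2\ge0$ then gives $\int(Q_N-Q)^2\to0$. The law of this integral depends only on $F$ and $N$, so it is $\op(1)$ for our pool.

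Relabel the pool so that $e_1\le\dots\le e_N$. For each draw in \eqref{eq:draw}, take a fresh uniform variable $V$ on $(0,1)$, set $J=\lceil NV\rceil$, and pair $\widetilde\epsilon$ with $Q(V)\sim F$. Both have mean zero given the data. Since $e_J=Q_N(V)$,
\[
\widetilde\epsilon-Q(V)=(\widehat e_J-e_J)+\{Q_N(V)-Q(V)\}+aU-\frac1N\sum_l\widehat e_l .
\]
The last term is constant given the data. The conditional standard deviation is therefore at most $\|\widehat e-e\|+\{\int(Q_N-Q)^2\}^{1/2}+a$, which is $\op(1)$ by (C3).
\end{proof}

We use this construction in both cohorts, with independent variables $V$ and $U$. Write $\epsilon^{(0)}=\epsilon$ for the vector of true hold-out errors.

\begin{lemma}[Expansion]\label{lem:expand}
For each fixed $j\ge0$,
\[
\sqrt m\,T_{\rm int}^{(j)}=\ip{\eta}{\epsilon^{(j)}}+\ind\{j=0\}\,c\sqrt m\,\widetilde\sigma^2+\op(1).
\]
The corresponding expansion holds for $\sqrt{m_{\ex}}\,T_{\rm ext}^{(j)}$.
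\end{lemma}

\begin{proof}
The residuals $R_i=Y_i-\widehat g(Z_i)$ satisfy $R=\eta+c\epsilon-\Delta$. We have $c\sqrt m=O(1)$, and $\|\epsilon\|^2\to\widetilde\sigma^2$ and $\|\eta\|^2\to\sigma^2$ in probability. Hence $\|R-\eta\|=\op(1)$ and $\|R\|=\Op(1)$. By definition,
\[
\sqrt m\,T_{\rm int}^{(0)}=\ip R{\epsilon-D},\qquad
\sqrt m\,T_{\rm int}^{(j)}=\ip R{\widetilde\epsilon^{(j)}+B-D}\quad(j\ge1).
\]

\emph{Regression errors.} The vector $\eta$ is independent of $D$, so $\ip\eta D=\op(1)$ by \eqref{eq:cheb}. By (C1),
\begin{equation}\label{eq:RD}
|\ip RD|\le|\ip\eta D|+c\sqrt m\,\|\epsilon\|\|D\|+\sqrt m\,\|\Delta\|\|D\|=\op(1).
\end{equation}
The same argument with (C3) gives $\ip RB=\op(1)$.

\emph{Observed errors.} We have $\ip R\epsilon=\ip\eta\epsilon+c\sqrt m\,\|\epsilon\|^2-\ip\Delta\epsilon$. Given the training data and all the pairs $(Y_i,Z_i)$, the vector $\Delta$ is fixed and the $\epsilon_i$ are independent, with means $\nu_i=\E(\epsilon_i\mid Y_i,Z_i)$ and variances $\Var(\epsilon_i\mid Y_i,Z_i)$. So $\ip\Delta\epsilon=\ip\Delta{\epsilon-\nu}+\ip\Delta\nu=\op(1)$ by \eqref{eq:cheb} and (C2).

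\emph{Resampled errors.} For $j\ge1$,
\[
\ip R{\widetilde\epsilon^{(j)}}=\ip\eta{\epsilon^{(j)}}+\ip{R-\eta}{\epsilon^{(j)}}+\ip R{\widetilde\epsilon^{(j)}-\epsilon^{(j)}}.
\]
The last two terms are $\op(1)$ by Lemma~\ref{lem:couple} and \eqref{eq:cheb}, applied given all the data.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
The vectors $\eta_i(\epsilon_i^{(0)},\epsilon_i^{(1)},\epsilon_i^{(2)})$ are i.i.d.\ from a fixed law with mean zero and covariance $\sigma^2\widetilde\sigma^2\mathbf I_3$. Their external counterparts are independent of them and have covariance $\sigma_{\ex}^2\widetilde\sigma^2\mathbf I_3$. Put
\[
S_j=\frac{\sqrt m\,T_{\rm comb}^{(j)}}{\widetilde\sigma\sqrt{(1-w^*)^2\sigma^2+(w^*)^2\kappa\sigma_{\ex}^2}} .
\]
We have $m/m_{\ex}\to\kappa$, $c\sqrt m\to t\sqrt{w_1}$ and $c^{\ex}\sqrt m\to t\sqrt{w_1/\zeta}$. Lemma~\ref{lem:expand}, the central limit theorem and Slutsky's lemma give
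\begin{equation}\label{eq:clt}
(S_0,S_1,S_2)\ \xrightarrow{d}\ \mathcal N\big((\xi,0,0),\mathbf I_3\big).
\end{equation}

For $x\ge0$, let $G_n(x)=M^{-1}\sum_{j=1}^M\ind\{|S_j|\ge x\}$ and $G(x)=2\Phi(-x)$. The variables $S_1,S_2,\dots$ are i.i.d.\ given the data, so \eqref{eq:clt} yields
\[
\E G_n(x)\to G(x),\qquad \E G_n(x)^2=\Prob(|S_1|\ge x,\,|S_2|\ge x)+O(1/M)\to G(x)^2 .
\]
Thus $G_n(x)\to G(x)$ in probability. The function $G_n$ is nonincreasing with values in $[0,1]$, and $G$ decreases continuously from $1$ to $0$. Comparison on a finite grid therefore gives $\sup_x|G_n(x)-G(x)|=\op(1)$. Consequently,
\[
\widehat p=G_n(|S_0|)+O(1/M)=G(|S_0|)+\op(1)\ \xrightarrow{d}\ G(|S|),\qquad S\sim\mathcal N(\xi,1).
\]
The limit has no atoms, so $\Prob(\widehat p\le\alpha)\to\Prob(|S|\ge z_{1-\alpha/2})$, which is the stated power.

For $M=\infty$, read $G_n(x)=\Prob(|S_1|\ge x\mid\text{data})$ and $1/M=0$. The convergence of $G_n$ also shows that the resampling $(1-\alpha)$-quantile of $|S_1|$ tends to $z_{1-\alpha/2}$ in probability, which covers the quantile form of the test.
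\end{proof}

\section{Proof of Theorem~\ref{thm:weight}}

Since $\|R-\eta\|\le c\|\epsilon\|+\|\Delta\|=\op(1)$, we have $S_{\rm int}=\|R\|^2\to\sigma^2$ in probability. Likewise $S_{\rm ext}\to\sigma_{\ex}^2$. Hence $\widehat w\to w^{\rm opt}$, and Theorem~\ref{thm:power} applies with $w^*=w^{\rm opt}$. By the Cauchy--Schwarz inequality,
\[
(1-w+w/\sqrt\zeta)^2\le\{(1-w)^2\sigma^2+w^2\kappa\sigma_{\ex}^2\}\{\sigma^{-2}+(\zeta\kappa\sigma_{\ex}^2)^{-1}\}.
\]
Equality holds exactly when $(1-w)\sigma^2=w\sqrt\zeta\,\kappa\sigma_{\ex}^2$, that is, at $w=w^{\rm opt}>0$. The power is strictly increasing in $\xi\ge0$, which proves the remaining claims. \qed

\section{Clarification of the Conditions}\label{sec:cond}

\noindent\textbf{The Trans-Lasso rate.} Theorem~1 of \citet{li}, in its arXiv formulation, states the following. Consider linear models whose design rows are i.i.d.\ $\mathcal N(0,\Sigma)$, where the eigenvalues of $\Sigma$ are bounded away from zero and infinity. Let the errors be sub-Gaussian, and let the largest second moment $L$ of the responses be bounded. The target sample has size $n_0$ and an $s$-sparse coefficient vector $\theta$. The source coefficients lie within $\ell_1$ distance $h$ of $\theta$, and the total sample size is $N$. Take the two penalties to be sufficiently large constant multiples of $\sqrt{L\log p/N}$ and $\sqrt{\log p/n_0}$, and suppose that $s\log p/N+h\sqrt{\log p/n_0}=o\{(\log p/n_0)^{1/4}\}$. Then, for the oracle Trans-Lasso, both $|\widehat\theta-\theta|_2^2$ and the mean squared error of the fitted values on the target sample are
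\[
\Op\Big(\frac{s\log p}{N}+\min\Big\{\frac{s\log p}{n_0},\,h\sqrt{\frac{\log p}{n_0}},\,h^2\Big\}\Big).
\]
ZCL fit each sample in the pool as the target in turn. There are boundedly many such samples, and their coefficients are within $2h$ of each other. This gives \eqref{eq:rate}.

\medskip\noindent\textbf{ZCL's hypotheses imply (C3).} We have $a+\sqrt{r_n}/a\ge2r_n^{1/4}$, so a vanishing rate in \eqref{eq:tv} forces $a\to0$ and $m^2r_n\to0$. Suppose only that $a\to0$ and $r_n=O(1/m)$. Then \eqref{eq:rate} gives $\|\widehat e-e\|=\op(1)$. The hold-out covariates are independent of the pool, so
\[
\E(\|B\|^2\mid\text{pool})\le\lambda_{\max}(\Sigma)\,|\widehat\beta-\beta|_2^2=\Op(1/m).
\]
Thus $\sqrt m\,\|B\|=\Op(1)$, and (C3) follows because $\|\Delta\|=\op(1)$. If $\widehat\mu(z)=z^\top\widehat\beta$, then $B=D$, and $a\to0$ and $r_n\to0$ already suffice under (C1).

\medskip\noindent\textbf{Refitting.} Recomputing $\widehat g$ or $\widehat w$ on a pseudo-sample changes nothing, because neither uses the hold-out predictors. If $\widehat\mu$ is recomputed, (C1) is to be read as applying to the recomputed fit as well. Its error $D^{(j)}$ is still independent of $\eta$, so \eqref{eq:RD} holds for $D^{(j)}$ and the proof is unchanged.

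\section{Proofs of the Type-I Error Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
We follow the argument for Theorem~4 of \citet{berrett}. Given $\mathcal G$, the hold-out predictors have law $\rho\otimes\rho_Y^{\ex}$. They are independent of the pseudo-samples, which are i.i.d.\ from $\widehat\rho\otimes\widehat\rho^{\ex}$. Let $\psi(x)\in[0,1]$ be the conditional probability of rejection when the predictors equal $x$. Exchangeability gives $\int\psi\,d(\widehat\rho\otimes\widehat\rho^{\ex})\le\alpha$, and the first bound follows.

The TV term in that bound is at most $\tv(\rho,\widehat\rho)+\tv(\rho^{\ex},\widehat\rho^{\ex})+\tv(\rho_Y^{\ex},\rho^{\ex})$. Moreover, $\E\,\mathrm{KL}(\rho_Y^{\ex}\,\|\,\rho^{\ex})=m_{\ex}I(X^{\ex};Y^{\ex}\mid Z^{\ex})$. Taking expectations and using the inequalities of Pinsker and Jensen gives the second bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
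Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The Hellinger distance $H$ is a metric that dominates $\tv$, and $H^2$ is jointly convex and subadditive over products. Let $f$ be the density of $F$, and $\phi_a$ the $\mathcal N(0,a^2)$ density. Set $f_a=f*\phi_a$ and $q=N^{-1}\sum_l\phi_a(\cdot-e_l)$. Let $q_i$ be the density of $\widetilde X_i^{(1)}-Z_i^\top\beta$ given the data. Then
\begin{equation}\label{eq:three}
\tv(\rho,\widehat\rho)^2\le3\sum_{i=1}^m\{H^2(f,f_a)+H^2(f_a,q)+H^2(q,q_i)\}.
\end{equation}

Finite Fisher information gives $H^2(f,f(\cdot-u))\le u^2\int\{(\sqrt f)'\}^2$. By convexity, $H^2(f,f_a)=O(a^2)$.

For the second term we use a standard variance bound for smoothed empirical measures; compare \citet{goldfeld}. We have $\E q(x)=f_a(x)$, and $\Var q(x)\le f_a(x)/(Na)$ because $\phi_a\le1/a$. Bound $(\sqrt q-\sqrt{f_a})^2$ by $(q-f_a)^2/f_a$ on $|x|\le1/a$, and by $q+f_a$ elsewhere. Chebyshev's inequality gives
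\[
\E H^2(f_a,q)\le\frac{2}{Na^2}+2a^2(\widetilde\sigma^2+a^2).
\]

Finally, $H^2(\phi_a,\phi_a(\cdot-u))=2\{1-\exp(-u^2/(8a^2))\}\le u^2/(4a^2)$. Match the $N$ components of the mixtures $q$ and $q_i$, and put $\bar e=N^{-1}\sum_le_l$. Convexity gives
\[
H^2(q,q_i)\le\frac{(B_i-\bar e)^2+\|\widehat e-e\|^2}{4a^2}.
\]
Here $\bar e^2=\Op(1/N)$ and $1/N=O(r_n)$, while $\E(B_i^2\mid\text{pool})$ and $\|\widehat e-e\|^2$ are $\Op(r_n)$. The right side of \eqref{eq:three} therefore has conditional mean $\Op\{m(a^2+r_n/a^2)\}$ given the pool. Jensen's inequality gives \eqref{eq:tv}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ai and Niu(2026)]{ai}
J.~Ai and Z.~Niu. Conditional independence testing through marginal permutation. arXiv:2611.03255, 2026.

\bibitem[Berrett et~al.(2020)]{berrett}
T.~B. Berrett, Y.~Wang, R.~F. Barber, and R.~J. Samworth. The conditional permutation test for independence while controlling for confounders. \emph{J. R. Stat. Soc. B}, 82:175--197, 2020.

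\bibitem[Bickel and Freedman(1981)]{bickel}
P.~J. Bickel and D.~A. Freedman. Some asymptotic theory for the bootstrap. \emph{Ann. Statist.}, 9:1196--1217, 1981.

\bibitem[B\"ucher and Kojadinovic(2019)]{bucher}
A.~B\"ucher and I.~Kojadinovic. A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \emph{J. Theoret. Probab.}, 32:1145--1165, 2019.

\bibitem[Cand\`es et~al.(2018)]{candes}
E.~Cand\`es, Y.~Fan, L.~Janson, and J.~Lv. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B}, 80:551--577, 2018.

\bibitem[Chung and Romano(2013)]{chung}
E.~Chung and J.~P. Romano. Exact and asymptotically robust permutation tests. \emph{Ann. Statist.}, 41:484--507, 2013.

\bibitem[Freedman(1981)]{freedman}
D.~A. Freedman. Bootstrapping regression models. \emph{Ann. Statist.}, 9:1218--1228, 1981.

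\bibitem[Goldfeld et~al.(2020)]{goldfeld}
Z.~Goldfeld, K.~Greenewald, J.~Niles-Weed, and Y.~Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory}, 66:4368--4391, 2020.

\bibitem[Hoeffding(1952)]{hoeffding}
W.~Hoeffding. The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.}, 23:169--192, 1952.

\bibitem[Katsevich and Ramdas(2022)]{katsevich}
E.~Katsevich and A.~Ramdas. On the power of conditional independence testing under model-X. \emph{Electron. J. Stat.}, 16:6348--6394, 2022.

\bibitem[Li et~al.(2022)]{li}
S.~Li, T.~T. Cai, and H.~Li. Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. B}, 84:149--173, 2022. arXiv:2006.10593.

\bibitem[Liu et~al.(2022)]{liu}
M.~Liu, E.~Katsevich, L.~Janson, and A.~Ramdas. Fast and powerful conditional randomization testing via distillation. \emph{Biometrika}, 109:277--293, 2022.

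\bibitem[Niu et~al.(2024)]{niu}
Z.~Niu, A.~Chakraborty, O.~Dukes, and E.~Katsevich. Reconciling model-X and doubly robust approaches to conditional independence testing. \emph{Ann. Statist.}, 52:895--921, 2024.

\bibitem[Shah and Peters(2020)]{shah}
R.~D. Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48:1514--1538, 2020.

\bibitem[Wang and Janson(2022)]{wang}
W.~Wang and L.~Janson. A high-dimensional power analysis of the conditional randomization test and knockoffs. \emph{Biometrika}, 109:631--645, 2022.

\bibitem[Zhang et~al.(2026)]{zcl}
Y.~Zhang, Z.~Chen, and C.~Leng. CRT*: Conditional randomization testing with heterogeneous external and unlabeled data. arXiv:2607.17859, 2026.

\end{thebibliography}
\end{document}
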